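\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Rf}{\mathfrak{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\wrt}{\,\mathrm{d}}

\title{Sharp Regularity of Images Generated by Convolutional\\ Neural Networks Before and After Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

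\begin{document}
\maketitle

\begin{abstract}
The smoothness of images generated by convolutional neural networks in function space is studied. Habring and Holler proved that, for $L\geq2$ layers and kernels in $L^2$, these images are continuous, and that they are $C^1$ if the input has bounded variation. It is shown that their theorem holds for kernels in $L^p$ precisely when $p\geq L/(L-1)$, and that training strengthens its conclusion considerably. At every stationary point of a training problem with an $L^p$ penalty, $1<p\leq 2$, a network with at least three layers maps every Radon measure to a $C^{1,1}$ image. This requires only that the activation has a locally Lipschitz derivative, or that the training inputs have fractional smoothness exceeding $2^{2-L}$. Examples show that $C^{1,1}$ cannot be replaced by $C^2$, and that a two-layer ReLU network trained on rough inputs can generate images that are not H\"older continuous. In particular, replacing the $L^2$ penalty by an $L^p$ penalty with $1<p<2$ does not restore sharp edges.
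\end{abstract}

\section{Introduction}
This paper deals with convolutional neural networks (CNNs) whose output is an image, as in end-to-end restoration and segmentation \cite{unet} or in the deep image prior \cite{dip}. We ask how smooth this image has to be in the limit of infinite resolution. Two situations are considered: i) the convolution kernels are arbitrary elements of some $L^p$ space, and ii) the kernels result from training with a penalty on their $L^p$ norm. Our starting point is the theorem of Habring and Holler \cite[Theorem 2.7]{HH}, which concerns the first situation. For a Lipschitz activation, $L\geq 2$ layers and $p=2$, it states that the output is continuous for every input measure and $C^1$ for every input of bounded variation. They also point out that higher regularity cannot be expected without further assumptions, and they suggest $p\in(1,2)$ as a way to obtain discontinuous images \cite[Remark 2.9]{HH}.

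We improve both the hypothesis and the conclusion of this theorem. For arbitrary kernels we determine the exact range of its validity, which is $p\geq L/(L-1)$ (Theorem \ref{thm:arbitrary}). Our main result, Theorem \ref{thm:trained}, concerns stationary points of the training problem of \cite{HH}. For these, the conclusions of \cite{HH} hold for all $p\in(1,2]$ and all $L\geq2$. If the activation has a locally Lipschitz derivative, then the output for an arbitrary input measure is even Lipschitz for $L=2$ and $C^{1,1}$ for $L\geq3$. This is a gain of two derivatives, and it needs no smoothness of the training inputs or targets. For general Lipschitz activations, such as the ReLU, the same holds once the training inputs have a degree of smoothness which is exponentially small in $L$.

Apart from \cite{HH}, the closest result is the continuity statement \cite[Proposition 2.2]{HH2} for a generative model with $L^2$ kernels. H\"older continuity of the outputs of neural operators is derived in \cite{ST} from conditions imposed on kernels and biases, and resolution-independent U-nets are reviewed in \cite{ABK}. On a fixed grid, the effect of weight norms on the frequencies used by a CNN is studied in \cite{GLSS,Godfrey,WJ}. We are not aware of earlier work deriving regularity of function space CNNs from optimality conditions. Two known ideas enter our proofs. Lemma \ref{lem:representer} is a representer theorem, cf.\ \cite{Unser,ZLW}. The splitting of a rough function into a smooth and a small part, used in Lemma \ref{lem:caseA}, is a classical device \cite{BK}, which was applied to Euler--Lagrange equations of convolution type in \cite{CS,CX}.

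\paragraph{Outline of the paper}
Section \ref{sec:arbitrary} recalls the function space model and treats arbitrary kernels. In Section \ref{sec:trained} we derive optimality conditions for the training problem and deduce regularity, first of the kernels and then of the output. Section \ref{sec:examples} contains examples on the sharpness of these results. Elementary estimates for moduli of continuity are collected in Appendix \ref{sec:appendix}.

\section{Function Space Networks with Arbitrary Kernels}\label{sec:arbitrary}
We use the model of \cite{HH}. By a rectangle we mean a non-empty, bounded, open, axis-parallel rectangle in $\R^2$. We fix $L\geq2$, rectangles $\Omega_0,\dots,\Omega_L=\Omega$, and rectangles $\Sigma_0,\dots,\Sigma_{L-1}$ containing the origin, and we set $\Omega_l'=\Omega_{l+1}-\Sigma_l$. We write $p'$ for the conjugate exponent of $p$, $\chi_\theta$ for the characteristic function of $\theta$, and $\Mc(\overline\theta)$ for the finite Radon measures on $\overline\theta$. On a rectangle, $W^{n+1,\infty}(\theta)$ is the space $C^{n,1}(\overline\theta)$ of functions with Lipschitz derivatives of order $n$.

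Functions on rectangles are extended by zero whenever they are translated or convolved, and $\check v(x)=v(-x)$. For $v$ on $\Omega_l'$ and $w$ on $\Sigma_l$, the values of $v*w$ in $\Omega_{l+1}$ involve only values of $v$ in $\Omega_l'$. Consequently,
\begin{equation}\label{eq:derivative}
\D(v*w)=(\D v)*w\quad\text{in }\Omega_{l+1}\qquad\text{for }v\in\BV(\Omega_l').
\end{equation}

Repeated reflection of $\Omega_l$ across its sides tiles the plane. Let $G_l$ be the finite set of the resulting isometries $\tau$ for which $\tau(\Omega_l)$ meets $\Omega_l'$. Reflection padding and its adjoint are given almost everywhere by
\begin{equation}\label{eq:padding}
\Rf_lv=\chi_{\Omega_l'}\sum_{\tau\in G_l}v\circ\tau^{-1},\qquad
\Rf_l^*v=\chi_{\Omega_l}\sum_{\tau\in G_l}(\chi_{\Omega_l'}v)\circ\tau .
\end{equation}
Measures are reflected in the same way, with mass on common sides of tiles counted once. As a map from $\Omega_l$ to $\Omega_l'$, the operator $\Rf_l$ preserves finite measures, uniform continuity, and the classes $L^q$, $W^{1,q}$ and $\BV$, where $1\leq q\leq\infty$. Composition with a Lipschitz function preserves $L^q$ and $W^{1,q}$ on rectangles. The convolution of an $L^{p'}$ function with an $L^p$ function is bounded and uniformly continuous. For these standard facts see \cite[Section 2 and Appendix A]{HH}.

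\begin{definition}[Function space CNN, \cite{HH}]
Let $\sigma:\R\to\R$ be Lipschitz continuous and $p\in(1,\infty]$. For an input $\mu\in\Mc(\overline{\Omega_0})$, kernels $w=(w^l)_l\in\Wc^p:=\prod_{l=0}^{L-1}L^p(\Sigma_l)$ and biases $b\in\R^L$, define
\begin{equation}\label{eq:net}\tag{fsCNN}
v^0=\Rf_0\mu,\qquad z^{l+1}=(v^l*w^l+b^l)|_{\Omega_{l+1}}\quad(0\leq l<L),\qquad v^l=\Rf_l\,\sigma(z^l)\quad(1\leq l<L).
\end{equation}
The output of the network is $\NN(\mu,w,b)=z^L$.
\end{definition}

\begin{theorem}[Regularity for arbitrary kernels]\label{thm:arbitrary}
Let $p\geq L/(L-1)$, $w\in\Wc^p$ and $b\in\R^L$. Then $\NN(\mu,w,b)\in C(\overline\Omega)$ for all $\mu\in\Mc(\overline{\Omega_0})$, and $\NN(\mu,w,b)\in C^1(\overline\Omega)$ for all $\mu\in\BV(\Omega_0)$.

Conversely, let $1<p<L/(L-1)$, let $\Omega_l=\Omega$ for all $l$, and let $\sigma(t)=t$ for $t\geq0$. Then there is $w\in\Wc^p$ such that $\NN(\mu,w,0)$ jumps across a line for some $\mu\in\Mc(\overline\Omega)$ and is not $C^1$ for some $\mu\in\BV(\Omega)$.
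\end{theorem}
\begin{proof}
\textbf{Regularity:} As the domains are bounded, we may assume $p=L/(L-1)$. Set $q_l=L/(L-l)$, so that $q_1=p$, $q_{L-1}=p'$ and $1/q_{l+1}=1/q_l+1/p-1$. For a measure $\mu$ we have $z^1\in L^p(\Omega_1)$. Young's inequality then gives inductively $v^l\in L^{q_l}(\Omega_l')$ for $1\leq l\leq L-1$. Thus $v^{L-1}\in L^{p'}$, and $z^L$ is continuous. For $\mu\in\BV(\Omega_0)$, the same induction and \eqref{eq:derivative} give $v^l\in W^{1,q_l}(\Omega_l')$. Hence $z^L$ and its weak gradient are uniformly continuous, that is, $z^L\in C^1(\overline\Omega)$.

\textbf{Sharpness:} After a translation we have $0\in\Omega$. Choose $\delta>0$ such that $[0,\delta]^2\subset\Sigma_l$ for all $l$ and the vertical sides of $\Omega$ have distance more than $(L+1)\delta$ from $0$. For $0\leq g\in L^p(\R)$ supported in $[0,\delta]$, let $w^l(y)=\delta^{-1}g(y_1)\chi_{(0,\delta)}(y_2)$. Let $\mu$ be the length measure on $\{x_1=0\}\cap\Omega$. By induction,
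\begin{equation}\label{eq:power}
z^l(x)=g^{*l}(x_1),\qquad 1\leq l\leq L,
\end{equation}
where $g^{*l}$ is the $l$-fold convolution on $\R$. Indeed, $g^{*l}$ is nonnegative, so $\sigma$ leaves it unchanged. It is supported in $[0,l\delta]$, so its reflections across the vertical sides do not contribute to the next layer.

Take $g(t)=t^{1/L-1}/\Gamma(1/L)$ on $(0,\delta)$, which lies in $L^p$ since $p<L/(L-1)$. By the Beta integral, $g^{*L}=1$ on $(0,\delta)$, whereas $g^{*L}=0$ on $(-\infty,0)$. This is the claimed jump. For the input $\chi_{(0,\delta)}(x_1)$ we obtain in the same way the output $(\chi_{(0,\delta)}*g^{*L})(x_1)$, which equals $\max\{x_1,0\}$ for $x_1<\delta$.
\end{proof}

\begin{remark}[No H\"older continuity for arbitrary kernels]\label{rem:noholder}
In \eqref{eq:power} take $g(t)=\eta(t)\bigl(1+\sum_{k\geq1}2^{-k}\cos(n_kt)\bigr)$, where $n_k=2^{k^2}$, $0\leq\eta\in C_c^\infty(0,\delta)$ and $\int\eta=1$. Then $\hat g(n_k)=2^{-k-1}+O(1/n_k)$, so $\hat g(n_k)^L$ is not $O(n_k^{-\alpha})$ for any $\alpha>0$. Hence $g^{*L}$ is not H\"older continuous. Neither depth nor boundedness of the kernels therefore yields any H\"older exponent, and the gain in the next section is due to training.
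\end{remark}

\section{Application to Trained Neural Networks}\label{sec:trained}
We now use that the kernels solve an optimization problem. We first show that each trained kernel inherits smoothness from the input of its layer. For smooth activations, the first kernel also inherits smoothness from the backpropagated loss, which closes a loop of estimates.

\subsection{Network Training}
Given training inputs $u_1,\dots,u_N$, we consider
\begin{equation}\label{eq:P}\tag{P}
\min_{w\in\Wc^p,\ b\in\R^L}\ \Ec(w,b):=F\bigl(\NN(u_1,w,b),\dots,\NN(u_N,w,b)\bigr)+\lambda\|w\|_p^r+\nu|b|,
\end{equation}
where $\|w\|_p^p=\sum_l\|w^l\|_p^p$, $\lambda>0$, $\nu\geq0$ and $r\geq1$. The problem in \cite[Section 3.4]{HH} has $r=1$, and weight decay corresponds to $r=p=2$.

\begin{assumption}\label{ass}
We have $1<p\leq2$ and $u_1,\dots,u_N\in L^{p'}(\Omega_0)$. The activation $\sigma$ is Lipschitz, and $F:C(\overline\Omega)^N\to\R$ is locally Lipschitz with respect to the uniform norm.
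\end{assumption}

As in \cite{HH}, training inputs and kernels lie in dual spaces. Targets and forward operators are part of $F$, which need not be convex or differentiable. Examples are the cross entropy and $\sum_j\|Af_j-y_j\|_Y^q$, where $q\geq1$ and $A$ is a bounded linear map into a Banach space $Y$.

\begin{definition}[Stationary kernels]
We call $w\in\Wc^p$ stationary for $b\in\R^L$ if
\[
\liminf_{t\downarrow0}\frac{\Ec(w+t\varphi,b)-\Ec(w,b)}{t}\geq0\qquad\text{for all }\varphi\in\Wc^p.
\]
\end{definition}

This includes all local minimizers of \eqref{eq:P} and, if $\Ec$ is differentiable in $w$, all critical points. No optimality of $b$ is required. For higher regularity we need one of two further conditions. To state them, define for $v\in L^1(\R^2)$ and $0<s\leq1$
\[
m_t(v)=\sup_{|h|\leq t}\|v(\cdot+h)-v\|_{L^1(\R^2)},\qquad
\Lambda^s=\{v\in L^1(\R^2)\mid m_t(v)=O(t^s)\text{ as }t\downarrow0\}.
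\]
It is classical that $\Lambda^1=\BV(\R^2)$, see \cite[Chapter 3]{AFP}. With $l_*=\max\{1,L-2\}$, the conditions are:
\begin{itemize}
\item[(A)] $\sigma$ is differentiable and $\sigma'$ is locally Lipschitz.
\item[(B)] $\Rf_0u_j\in\Lambda^s$ for all $j$ and some $s\in(2^{-l_*},1]$.
\end{itemize}

\begin{example}[Activations and data]
Condition (A) holds for the sigmoid, $\tanh$, softplus, GELU and SiLU, and it places no restriction on the data. Condition (B) places no restriction on the Lipschitz function $\sigma$. It holds with $s=1$ if $u_j\in\BV(\Omega_0)$. By Lemma \ref{lem:rules}(ii), it also holds if the $u_j$ are bounded and $\|u_j(\cdot+h)-u_j\|_{L^1(\Omega_0\cap(\Omega_0-h))}=O(|h|^s)$ with $s>2^{-l_*}$.
\end{example}

\subsection{Optimality Conditions}
In all lemmas of this section, Assumption \ref{ass} holds and $w\neq0$ is stationary for a fixed $b$. We write $\Lc(w)$ for the first term in \eqref{eq:P}, and $v_j^l$, $z_j^l$ for the functions in \eqref{eq:net} with input $u_j$. Since $u_j\in L^{p'}$, all $z_j^l$ are uniformly continuous. The inverse of $t\mapsto|t|^{p-2}t$ is
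\[
\psi(t)=|t|^{p'-2}t,
\]
which is locally Lipschitz because $p\leq2$.

\begin{lemma}[Multipliers]\label{lem:multiplier}
Fix $l$ and identify $\varphi\in L^p(\Sigma_l)$ with the element of $\Wc^p$ whose other components vanish. Let $T:L^p(\Sigma_l)\to X$ be a linear map into a normed space. Suppose there is $K$ such that, for each $\varphi$,
\[
|\Lc(w+t\varphi)-\Lc(w)|\leq Kt\|T\varphi\|_X+o(t)\qquad\text{as }t\downarrow0.
\]
Then there is $\rho\in X^*$ with $\int_{\Sigma_l}|w^l|^{p-2}w^l\varphi\wrt y=\langle\rho,T\varphi\rangle$ for all $\varphi\in L^p(\Sigma_l)$.
\end{lemma}
\begin{proof}
Denote the integral by $J(\varphi)$. The derivative of $\lambda\|\cdot\|_p^r$ at $w$ in direction $\varphi$ is $\kappa J(\varphi)$, where $\kappa=\lambda r\|w\|_p^{r-p}>0$. Stationarity in the directions $\pm\varphi$ gives $\kappa|J(\varphi)|\leq K\|T\varphi\|_X$. Thus $T\varphi\mapsto J(\varphi)$ is a well-defined bounded functional on the range of $T$. The Hahn--Banach theorem extends it to $X$.
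\end{proof}

\begin{lemma}[Representation of the kernels]\label{lem:representer}
For each $l$ there are $\rho_j^l\in\Mc(\overline{\Omega_{l+1}})$ such that
\begin{equation}\label{eq:representer}
w^l=\chi_{\Sigma_l}\,\psi\Bigl(\sum_{j=1}^N\check v_j^l*\rho_j^l\Bigr),
\end{equation}
and the argument of $\psi$ lies in $L^1(\R^2)\cap L^\infty(\R^2)$. Moreover, $w^l\in C(\overline{\Sigma_l})$.
\end{lemma}
\begin{proof}
For fixed kernels and $1\leq i<L$, the map $z^i\mapsto z^{i+1}$ is Lipschitz from $L^{p'}(\Omega_i)$ to $C(\overline{\Omega_{i+1}})$ by H\"older's inequality. Replacing $w^l$ by $w^l+t\varphi$ adds $t\,v_j^l*\varphi$ to $z_j^{l+1}$. Hence Lemma \ref{lem:multiplier} applies with $T\varphi=(v_j^l*\varphi)_j$. For $l\geq1$ we take $X=C(\overline{\Omega_{l+1}})^N$. For $l=0$ we take $X=L^{p'}(\Omega_1)^N$, which is admissible since $L\geq2$. We obtain measures $\rho_j^l$, with $\rho_j^0\in L^p(\Omega_1)$. By Fubini's theorem,
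\[
\int v_j^l*\varphi\wrt\rho_j^l=\int_{\Sigma_l}\varphi(y)\int v_j^l(x-y)\wrt\rho_j^l(x)\wrt y=\int_{\Sigma_l}\varphi\,(\check v_j^l*\rho_j^l)\wrt y,
\]
which proves \eqref{eq:representer}.

All the convolutions in \eqref{eq:representer} have compact support. For $l=0$ they are convolutions of an $L^{p'}$ and an $L^p$ function, and so they are bounded and uniformly continuous. For $l\geq1$, the function $v_j^l$ is bounded on $\R^2$ and uniformly continuous on $\Omega_l'=\overline{\Omega_{l+1}}-\Sigma_l$. Therefore $\check v_j^l*\rho_j^l$ is bounded on $\R^2$ and uniformly continuous on $\Sigma_l$.
\end{proof}

\subsection{Regularity Results}
In the following, $C$ denotes constants which may depend on the network, the training problem and $(w,b)$, but not on $t>0$. Applying Lemma \ref{lem:rules}(i)--(iii) to \eqref{eq:representer} and to \eqref{eq:net} gives
\begin{align}
m_t(w^l)&\leq C\Bigl(\sum_jm_t(v_j^l)+t\Bigr),&&0\leq l\leq L-1,\label{eq:kernel}\\
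m_t(v_j^{l+1})&\leq C\bigl(m_t(v_j^l*w^l)+t\bigr),&&0\leq l\leq L-2.\label{eq:forward}
\end{align}
Since $m_t(v_j^l*w^l)\leq\|w^l\|_1\,m_t(v_j^l)$, these estimates show that
\begin{equation}\label{eq:propagate}
v_j^i\in\Lambda^1\text{ for all }j\quad\Longrightarrow\quad w^l\in\Lambda^1\text{ for all }l\geq i.
\end{equation}

\begin{lemma}\label{lem:caseA}
If (A) holds, then $w^l\in\Lambda^1$ for all $l$.
\end{lemma}
\begin{proof}
We first refine \eqref{eq:representer} for $l=0$. Let $\varphi\in L^p(\Sigma_0)$. The functions $z_j^1$ and $v_j^0*\varphi$ are bounded and $\sigma$ is $C^1$. Hence replacing $w^0$ by $w^0+t\varphi$ changes $z_j^2$ by $t\,T_j\varphi+o(t)$ in $C(\overline{\Omega_2})$, where
\[
T_j\varphi=\Rf_1\bigl[\sigma'(z_j^1)\,(v_j^0*\varphi)|_{\Omega_1}\bigr]*w^1.
\]
The loss is a locally Lipschitz function of $(z_j^2)_j\in C(\overline{\Omega_2})^N$. Lemma \ref{lem:multiplier} with $T=(T_j)_j$ thus provides $\rho_j\in\Mc(\overline{\Omega_2})$, and Fubini's theorem yields
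\begin{equation}\label{eq:first}
w^0=\chi_{\Sigma_0}\,\psi\Bigl(\sum_j\check v_j^0*\eta_j\Bigr),\qquad
\eta_j=\bigl[\chi_{\Omega_1}\sigma'(v_j^0*w^0+b^0)\bigr]\cdot\Rf_1^*(\check w^1*\rho_j).
\end{equation}
Both factors of $\eta_j$ are bounded, the second one because $w^1$ is bounded by Lemma \ref{lem:representer}.

Next we estimate $m_t(\eta_j)$ in terms of $m_t(w^0)$. We have $m_t(v_j^0*w^0)\leq\|v_j^0\|_1\,m_t(w^0)$. By \eqref{eq:forward} and \eqref{eq:kernel}, this gives
\begin{equation}\label{eq:loop}
m_t(v_j^1)+m_t(w^1)\leq C\bigl(m_t(w^0)+t\bigr).
\end{equation}
Since $\sigma'$ is locally Lipschitz, Lemma \ref{lem:rules}(i)--(iii) and \eqref{eq:loop} imply
\[
m_t(\eta_j)\leq C\bigl(m_t(v_j^0*w^0)+m_t(w^1)+t\bigr)\leq C\bigl(m_t(w^0)+t\bigr).
\]

Now let $\epsilon>0$. We apply Lemma \ref{lem:rules}(i) to \eqref{eq:first}, and then Lemma \ref{lem:rules}(iv) with the integrable functions $\check v_j^0$. This gives
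\[
m_t(w^0)\leq C\epsilon\sum_jm_t(\eta_j)+C_\epsilon t\leq C'\epsilon\,m_t(w^0)+C_\epsilon' t,
\]
where $C$ and $C'$ do not depend on $\epsilon$. As $m_t(w^0)\leq2\|w^0\|_1<\infty$, we may choose $\epsilon=1/(2C')$ and absorb the first term. Thus $w^0\in\Lambda^1$. By \eqref{eq:loop} we get $v_j^1\in\Lambda^1$, and \eqref{eq:propagate} completes the proof.
\end{proof}

\begin{lemma}\label{lem:caseB}
If (B) holds, then $w^l\in\Lambda^1$ for all $l\geq l_*$.
\end{lemma}
\begin{proof}
We show that each layer doubles the smoothness of the training data. Let $l\leq L-2$, and suppose that $v_j^l\in\Lambda^\alpha$ for all $j$, with $\alpha\in(0,1)\setminus\{1/2\}$. Then $w^l\in\Lambda^\alpha$ by \eqref{eq:kernel}. Lemma \ref{lem:doubling} and \eqref{eq:forward} give $v_j^{l+1}\in\Lambda^{\min\{2\alpha,1\}}$.

After decreasing $s$ we may assume $2^{-l_*}<s<2^{1-l_*}$. Then $2^ls<1/2$ for $l\leq l_*-2$, and $2^{l_*-1}s\in(1/2,1)$. After $l_*$ steps we arrive at $v_j^{l_*}\in\Lambda^1$, and \eqref{eq:propagate} applies.
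\end{proof}

Combining these lemmas, we obtain the main result. The input $\mu$ in it is arbitrary and need not be related to the training data.

\begin{theorem}[Regularity for trained kernels]\label{thm:trained}
Let $L\geq2$, let Assumption \ref{ass} hold, and let $w$ be stationary for $b$. Let $\mu\in\Mc(\overline{\Omega_0})$.
\begin{enumerate}
\item We have $\NN(\mu,w,b)\in C(\overline\Omega)$, and $\NN(\mu,w,b)\in C^1(\overline\Omega)$ if $\mu\in\BV(\Omega_0)$.
\item If (A) or (B) holds, then $\NN(\mu,w,b)\in C^{0,1}(\overline\Omega)$.
\item If (A) or (B) holds, and if $L\geq3$ or $\mu\in\BV(\Omega_0)$, then $\NN(\mu,w,b)\in C^{1,1}(\overline\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $w=0$ the output is constant, so let $w\neq0$. Let $v^l,z^l$ be as in \eqref{eq:net} with input $\mu$.

\textbf{Part 1:} The kernels are bounded by Lemma \ref{lem:representer}, so Theorem \ref{thm:arbitrary} applies with exponent $\infty$. We also note that $z^1$, and hence each of $v^1,\dots,v^{L-1}$, is bounded.

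\textbf{Part 2:} By Lemma \ref{lem:caseA} or \ref{lem:caseB}, we have $w^l\in\Lambda^1$ for $l\geq l_*$, and in particular for $l=L-1$. Lemma \ref{lem:gain} with $n=0$ shows that $z^L$ is Lipschitz.

\textbf{Part 3:} If $L\geq3$, then $v^{L-2}$ is bounded and $w^{L-2}\in\Lambda^1$, so $z^{L-1}$ is Lipschitz by Lemma \ref{lem:gain}. If $L=2$ and $\mu\in\BV(\Omega_0)$, then $\D z^1=(\D v^0)*w^0$ is bounded, so again $z^{L-1}$ is Lipschitz. In both cases $v^{L-1}\in W^{1,\infty}(\Omega_{L-1}')$. Lemma \ref{lem:gain} with $n=1$ gives $z^L\in W^{2,\infty}(\Omega)$.
\end{proof}

\begin{remark}[Variants]\leavevmode
\begin{itemize}
\item The theorem also holds for penalties $\sum_l\lambda_l\|w^l\|_p^r$ with $\lambda_l>0$. If one kernel vanishes, all outputs are constant. Otherwise only the value of $\kappa$ in Lemma \ref{lem:multiplier} changes.
\item The layers may have different Lipschitz activations. The proof of Lemma \ref{lem:caseA} uses (A) only for the first of them, so all others may be ReLUs.
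\item Suppose that $\sigma$ is in addition $C^\infty$ and that no padding takes place, i.e., $\Omega_l'=\Omega_l$ for all $l$. Then Lemmas \ref{lem:caseA} and \ref{lem:gain} give $z^l\in W^{l-1,\infty}(\Omega_l)$ by induction. Every input measure is thus mapped to an image in $C^{L-2,1}(\overline\Omega)$.
\end{itemize}
\end{remark}

\section{Examples and Counterexamples}\label{sec:examples}
Throughout this section we fix $N=1$ and $b=0$, and we consider global minimizers of $\Ec(\cdot,0)$.

\paragraph{Optimality of the exponents}
The conclusions of Theorem \ref{thm:trained} cannot be raised from $C^{1,1}$ to $C^2$ at any depth, nor from $C^{0,1}$ to $C^1$ for $L=2$. This is so even if both (A) and (B) hold.

\begin{example}
Let $\sigma$ be the identity or the ReLU. Let $\Sigma_l=(-1,1)^2$ and $\Omega_l=(l-L-2,L+2-l)^2$ for $l<L$, and let $\Omega=\Omega_{L-1}=(-3,3)^2$. Padding then occurs only in the last layer. Take $u_1\equiv1$ and $F(f)=\|f-1\|_2^2$. The loss depends only on the numbers $\int w^l$. By Jensen's inequality, minimizers exist and have constant kernels $w^l\equiv c_l$. For small $\lambda$ the minimal energy is less than $F(0)$. Then all $c_l$ are nonzero, and for the ReLU $c_0,\dots,c_{L-2}$ are positive.

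For the smooth input $\mu(x)=x_1+L+2\geq0$, the function $z^{L-1}$ is a nonzero multiple of $\mu$. Its reflection $v^{L-1}$ has a kink at $x_1=3$. Hence $\partial_1^2z^L$ jumps at $x_1=2$, and the output is not $C^2$. For $L=2$ and $\mu=\delta_0$, the output is $c_0c_1(2-|x_1|)_+(2-|x_2|)_+$, which is not $C^1$.
\end{example}

\paragraph{The endpoint $p=1$}
With the Radon norm as penalty, edges do survive training.

\begin{example}\label{ex:pone}
Let $\sigma$ be the identity or the ReLU, and let $\Omega_l'=\Omega_l$ for all $l$. Take $u_1=\chi_E$ for a disk $E$ with $\overline E\subset\Omega$, and $F(f)=\|f-\chi_E\|_2^2$. We allow kernels $w^l\in\Mc(\overline{\Sigma_l})$ and use the penalty $\lambda\sum_lc_l$, where $c_l=\|w^l\|_\Mc$. The output satisfies $\|f\|_2\leq|E|^{1/2}\prod_lc_l$, so the energy is at least
\[
|E|\Bigl(1-\prod_lc_l\Bigr)_+^2+\lambda\sum_lc_l .
\]
For $\lambda L<|E|$, this expression has a minimizer in $[0,\infty)^L$ with $0<\prod_lc_l\leq1$. The kernels $c_l\delta_0$ attain the bound, and they generate a positive multiple of $\chi_E$.
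\end{example}

\paragraph{Nonsmooth activations and rough data}
Finally, we show that (A) and (B) cannot both be omitted. For $1\leq\gamma<2$ let $\sigma_\gamma(t)=(t_+)^\gamma$ for $t\leq1$ and $\sigma_\gamma(t)=1+\gamma(t-1)$ for $t\geq1$. This function is convex and $2$-Lipschitz. It is the ReLU for $\gamma=1$, and it has a $(\gamma-1)$-H\"older derivative for $\gamma>1$. Thus the next result also shows that Lipschitz continuity of $\sigma'$ in (A) cannot be weakened to H\"older continuity of any smaller order.

\begin{proposition}\label{prop:relu}
Let $L=p=r=2$ and $\sigma=\sigma_\gamma$ with $1\leq\gamma<2$. There are domains, a continuous training input $u$, a quadratic loss $F$ satisfying Assumption \ref{ass}, and $\lambda>0$ such that $\Ec(\cdot,0)$ has a minimizer and, for every minimizer $w$, the image $\NN(u,w,0)$ is not H\"older continuous of any order.
\end{proposition}
\begin{proof}
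Let $I=(-\frac12,\frac12)$, $\Sigma_0=I\times I$, $\Sigma_1=(-2,2)\times I$ and $\Omega_0=\Omega_1=\Omega=(-5,5)\times I$. Set
\[
F(f)=(1-Af)^2,\qquad Af=f(0)+\int_\Omega f\wrt x .
\]
With $n_k=2^{k^2}$, let $u(x)=2^{-k}\sin(2\pi n_kx_1)$ for $x_1\in[2^{-k},2^{1-k}]$, $k\geq1$, and $u(x)=0$ for $x_1\notin(0,1)$. Since $2^{-k}n_k$ is an integer, $u$ is continuous. For the same reason, its primitive $U(x_1)=\int_0^{x_1}u$ vanishes at the points $2^{-k}$ and satisfies
\begin{equation}\label{eq:primitive}
|U|\leq\frac{2^{-k}}{\pi n_k}\qquad\text{on }(-\infty,2^{1-k}].
\end{equation}

\textbf{Step 1: Structure of minimizers.} Convolutions of a strongly and a weakly convergent sequence in $L^2$ converge uniformly on rectangles \cite[Lemma 3.5]{HH}. Hence a minimizer $w$ exists by the direct method. All activations depend only on $x_1$. Averaging a kernel in $y_2$ therefore preserves the loss, and it decreases the penalty unless the kernel is independent of $y_2$. So we may regard all functions as functions of one variable.

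The functions $z=u*w^0$ and $a=\sigma(z)\geq0$ are continuous and supported in $[-\frac12,\frac32]$. Reflections in $x_1$ do not contribute, and the output is $f=a*w^1$. We have
\[
Af=\int_{-2}^2w^1B\wrt y,\qquad B(y)=a(-y)+\int a .
\]
Some choice of kernels has $Af=1$, so we can fix $\lambda$ so small that the minimal energy is less than $1$. Then $a\neq0$. Put $e=1-Af$. Minimality in $w^1$ gives $\lambda w^1=eB$, and therefore $e=\lambda/(\lambda+\|B\|_{L^2(-2,2)}^2)>0$. In particular $w^1>0$. For $|h|<\frac12$ we get $f(h)=\frac e\lambda\bigl(\int a(x+h)a(x)\wrt x+(\int a)^2\bigr)$, so that
\begin{equation}\label{eq:auto}
2\bigl(f(0)-f(h)\bigr)=\frac e\lambda\|a(\cdot+h)-a\|_2^2 .
\end{equation}

\textbf{Step 2: A second order condition.} Let $\varphi\in L^2(I)$. Replacing $w^0$ by $w^0\pm\varphi$ changes $Af$ by
\[
d_\pm=\int q\,\bigl(\sigma(z\pm u*\varphi)-\sigma(z)\bigr)\wrt x,\qquad q(x)=w^1(-x)+\int w^1\geq\int w^1>0,
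\]
and $|d_\pm|\leq C\|\varphi\|_2$. Neither change decreases the energy. Adding the two inequalities gives
\[
2e(d_++d_-)\leq d_+^2+d_-^2+2\lambda\|\varphi\|_2^2\leq C\|\varphi\|_2^2 .
\]
For real $\zeta$, the quantity $\sigma(z+\zeta)+\sigma(z-\zeta)-2\sigma(z)$ is nonnegative by convexity. It is also at least $\sigma(|\zeta|)-8|z|$, since $\sigma$ is $2$-Lipschitz. With $I_k=(-\frac12,-\frac12+2^{1-k})$ we conclude that
\begin{equation}\label{eq:second}
\int_{I_k}\sigma(|u*\varphi|)\wrt x\leq C\|\varphi\|_2^2+8\int_{I_k}|z|\wrt x,
\end{equation}
where $C$ is independent of $k$ and $\varphi$.

\textbf{Step 3: A H\"older continuous output forces $z$ to be small on $I_k$.} Suppose that $f$ is $\alpha$-H\"older for some $\alpha\in(0,1]$, and let $\beta=\alpha/4$. The inverse of $\sigma|_{[0,\infty)}$ is $\frac12$-H\"older on bounded sets and maps $a$ to $z_+$. Hence \eqref{eq:auto} and H\"older's inequality give $\|z_+-z_+(\cdot-h)\|_1\leq C|h|^\beta$ for $|h|<\frac12$. By distinguishing the signs of $z(x)$ and $z(x-h)$, one checks that
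\[
z_+(x)\bigl(z(x)-z(x-h)\bigr)\leq2\|z\|_\infty\,|z_+(x)-z_+(x-h)|.
\]
The primitive $Z=U*w^0$ of $z$ satisfies $|Z|\leq C/n_k$ on $(-\infty,-\frac12+2^{1-k}]$ by \eqref{eq:primitive}. We average the last display over $h\in(0,t)$ and integrate over $x\in I_k$. For $0<t<\frac12$ this yields
\[
\int_{I_k}z_+^2\wrt x\leq\int_{I_k}z_+(x)\frac{Z(x)-Z(x-t)}t\wrt x+Ct^\beta\leq C\Bigl(\frac1{n_kt}+t^\beta\Bigr).
\]
For $k\geq2$ take $t=n_k^{-1/2}$. Using $|z|=2z_+-Z'$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:small}
\int_{I_k}|z|\wrt x\leq Cn_k^{-\beta/4}.
\end{equation}

\textbf{Step 4: An oscillating perturbation.} Let $e_k(y)=\chi_I(y)\exp(2\pi in_ky)$. For $\xi\in(3\cdot2^{-k-1},2^{1-k})$ we have
\[
\bigl|u*e_k\bigl(\xi-\tfrac12\bigr)\bigr|=\Bigl|\int_0^\xi u(y)\exp(-2\pi in_ky)\wrt y\Bigr|.
\]
The imaginary part of the integral over $(2^{-k},\xi)$ has modulus $2^{-k}\int_{2^{-k}}^\xi\sin^2(2\pi n_ky)\wrt y\geq2^{-2k-2}$. By partial integration and \eqref{eq:primitive}, the integral over $(0,2^{-k})$ has modulus at most $2^{-2k}n_k/n_{k+1}=2^{-4k-1}$. So $|u*e_k|\geq2^{-2k-3}$ on a subinterval of $I_k$ of length $2^{-k-1}$. Consequently, the real or the imaginary part of $e_k$, which we call $\varphi_k$, satisfies
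\[
\int_{I_k}|u*\varphi_k|^2\wrt x\geq2^{-5k-8}.
\]
Moreover $\|\varphi_k\|_2\leq1$ and $|u*\varphi_k|\leq1$, so $\sigma(\tau|u*\varphi_k|)\geq\tau^\gamma|u*\varphi_k|^2$ for $0<\tau\leq1$. We insert $\varphi=\tau\varphi_k$ with $\tau=n_k^{-\beta/8}$ into \eqref{eq:second} and use \eqref{eq:small}. This gives $\tau^\gamma2^{-5k-8}\leq C\tau^2$, that is,
\[
2^{-5k-8}\leq C\,2^{-k^2\beta(2-\gamma)/8}.
\]
Since $\gamma<2$, this is false for large $k$.
\end{proof}

\section{Conclusion}
For arbitrary $L^p$ kernels, the regularity theorem of \cite{HH} holds exactly in the range $p\geq L/(L-1)$, and continuity cannot be improved to H\"older continuity. Trained kernels are better than their penalty suggests. For $1<p\leq2$ they are continuous, and under (A) or (B) three layers suffice to turn every input into a $C^{1,1}$ image. Lowering the exponent of the penalty from $2$ to some $p>1$ therefore does not lead to images with jumps. The Radon norm, in contrast, can preserve them, as Example \ref{ex:pone} shows.

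\paragraph{Limitations}
Like the theorem of \cite{HH}, our results are stated for single-channel networks without skip connections and at infinite resolution. We prove no rates on finite pixel grids. Theorem \ref{thm:trained} assumes finitely many training inputs in $L^{p'}$ and exact stationarity, so it does not cover early stopping. We do not know whether the threshold $2^{-l_*}$ in (B) is optimal. Proposition \ref{prop:relu} uses two layers and a loss containing a point evaluation, and we leave open whether such examples exist for deeper networks or for the mean squared error.

\appendix
\section{Estimates Used within the Main Proofs}\label{sec:appendix}
The following estimates are standard, and we include their proofs for completeness. We write $\Delta_hv=v(\cdot+h)-v$.

\begin{lemma}\label{lem:rules}
Let $v,g\in L^1(\R^2)\cap L^\infty(\R^2)$ and $f\in L^1(\R^2)$. Let $\theta$ be a rectangle, $\Phi:\R\to\R$ locally Lipschitz, and $\rho$ a finite measure. With constants independent of $t>0$, the following hold.
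\begin{enumerate}
\item[(i)] $m_t(vg)\leq C(m_t(v)+m_t(g))$ and $m_t(\chi_\theta\Phi(v))\leq C(m_t(v)+t)$.
\item[(ii)] $m_t(\Rf_l(\chi_{\Omega_l}v))+m_t(\Rf_l^*v)\leq C(m_t(v)+t)$.
\item[(iii)] $m_t(f*\rho)\leq\|\rho\|_\Mc\,m_t(f)$ and $m_t(\check f)=m_t(f)$.
\item[(iv)] For every $\epsilon>0$ there is $C_\epsilon$ such that $m_t(f*v)\leq\epsilon\,m_t(v)+C_\epsilon t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ bound both $|\Phi|$ and the Lipschitz constant of $\Phi$ on $[-\|v\|_\infty,\|v\|_\infty]$. Then (i) follows from $m_t(\chi_\theta)\leq Ct$ and the pointwise estimates
\[
|\Delta_h(vg)|\leq\|g\|_\infty|\Delta_hv|+\|v\|_\infty|\Delta_hg|,\qquad
|\Delta_h(\chi_\theta\Phi(v))|\leq K|\Delta_hv|+K|\Delta_h\chi_\theta|.
\]
The seminorm $m_t$ is invariant under isometries of $\R^2$. Together with (i) and \eqref{eq:padding}, this gives (ii). Together with $\Delta_h(f*\rho)=(\Delta_hf)*\rho$, it gives (iii). For (iv), choose $f_\epsilon\in C_c^\infty(\R^2)$ with $\|f-f_\epsilon\|_1\leq\epsilon$. By (iii),
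\[
m_t(f*v)\leq\|f-f_\epsilon\|_1\,m_t(v)+\|v\|_1\,m_t(f_\epsilon)\leq\epsilon\,m_t(v)+\|v\|_1\|\D f_\epsilon\|_1\,t.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:doubling}
If $v,g\in\Lambda^s$ with $s\in(0,1)\setminus\{1/2\}$, then $v*g\in\Lambda^{\min\{2s,1\}}$.
\end{lemma}
\begin{proof}
We use the argument behind Marchaud's inequality \cite[Chapter 2]{DL}. For $f=v*g$ we have $2\Delta_hf=\Delta_{2h}f-(\Delta_hv)*(\Delta_hg)$. Thus $m_t(f)\leq\frac12m_{2t}(f)+Ct^{2s}$ for $0<t<1$. We iterate this $n$ times, where $2^nt\in[1,2)$, and obtain
\[
m_t(f)\leq2^{1-n}\|f\|_1+Ct\sum_{i=0}^{n-1}(2^it)^{2s-1}.
\]
The first term is at most $2t\|f\|_1$. The geometric sum is $O(t^{2s-1})$ for $s<1/2$ and $O(1)$ for $s>1/2$.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $n\geq0$ and $v\in W^{n,\infty}(\Omega_l')$, and let $w\in\Lambda^1$ vanish outside $\Sigma_l$. Then $v*w\in W^{n+1,\infty}(\Omega_{l+1})$.
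\end{lemma}
\begin{proof}
For $n=0$ the claim follows from $|\Delta_h(v*w)|\leq\|v\|_\infty\|\Delta_hw\|_1\leq C|h|$. For $n\geq1$, use \eqref{eq:derivative} and apply this estimate to the derivatives of $v$ of order at most $n$.
\end{proof}

\end{document}
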